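\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\Rz{\mathcal{R}_0}
\def\Err{\mathcal{O}}

\begin{document}

\title{Global stability of a cholera model\\ with quarantine and waning immunity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lemos-Pai\~ao, Silva and Torres proved that the endemic equilibrium of their
SIQRB cholera model is locally asymptotically stable when the basic reproduction
number $\Rz$ is slightly larger than one. We prove that it is globally
asymptotically stable, among solutions that start with some infection, whenever
$\Rz>1$. The disease-related death rates may be any nonnegative numbers and the
other parameters any positive numbers. The result extends to strongly connected
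networks of communities and bacterial reservoirs, with no human migration, linear
reservoir dynamics that decay without shedding, and monotone sublinear forces of
infection. The proof rests on an integral inequality for a human population
exposed to an arbitrary positive, bounded, continuous force of infection. An
example shows that the endemic equilibrium can be unstable once a second
recovered class is added.\newline

\noindent {\bf Keywords:} SIQRB cholera model, waning immunity, endemic
equilibrium, global asymptotic stability, Lyapunov functions, networks.\newline

\noindent {\bf Mathematics Subject Classification 2020:} 34D23, 92D30, 93D25.
\end{abstract}


\section{Introduction}

Cholera spreads mainly through water contaminated with \textit{Vibrio cholerae},
and recovery protects against it only for a limited time. Each infection thus
acts on later incidence in two delayed ways: the patient sheds bacteria that
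survive in the environment, and the patient may become susceptible again. It is
natural to ask whether these feedbacks can sustain recurrent outbreaks.

With permanent immunity, global stability of the endemic equilibrium is known for
many models: see Tien and Earn \cite{TE}, Tian and Wang \cite{TW}, Shuai and van
den Driessche \cite{SD} and, for several patches, Eisenberg et al.\ \cite{ESTD}.
With temporary immunity, the answer depends on the stages between infection and
the return to susceptibility. Wang and Wang \cite{WW} give a global stability
result for an SIRS model with bacteria, without a quarantine class or
disease-related deaths (see the account in \cite[Section~2]{YW}). On the other
hand, Hethcote, Stech and van den Driessche \cite{HSD} showed that three removed
classes in series can produce periodic solutions, and Shuai, Tien and van den
Driessche \cite{STD} found oscillations numerically in cholera models with a
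fixed immune period. For SIRS networks with direct transmission, global stability
is proved in \cite{MEK} under additional conditions on the parameters. In the
absence of births and deaths, Gatti and Como \cite{GC} recently proved local
stability for all $\Rz>1$.

Lemos-Pai\~ao, Silva and Torres \cite{LST} proposed an SIQRB
(Susceptible--Infectious--Quarantined--Recovered--Bacteria) model that combines
quarantine, waning immunity and disease-related deaths. By center manifold
theory, they proved local asymptotic stability of its endemic equilibrium for
$\Rz$ near $1$ \cite[Theorem~6]{LST}. This does not settle their own case study,
in which $\Rz\approx 8.26$. The analysis of a delayed version in \cite{LMST} is
also local. We know of no earlier proof of stability for this model in the whole
range $\Rz>1$.

Here we prove that, for every $\Rz>1$, the endemic equilibrium of the model of
\cite{LST} is stable and attracts every nonnegative solution with $I(0)+B(0)>0$
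(Theorem~\ref{thm:main}). No relation between the parameters is needed besides
$\Rz>1$. The theorem also covers networks of SIQR communities, without human
migration, under assumptions (A1)--(A3) below.

Three ingredients of the proof are classical: the Volterra function $x-1-\ln x$
(see \cite{KW} for its use in epidemiology), the study of interconnected systems
through dissipation inequalities \cite{Willems}, and the weighting of the nodes
of a network due to Guo, Li and Shuai \cite{GLS}. The new ingredient is a
dissipation inequality for the cycle $S\to I\to Q\to R\to S$, valid for all rates
(Proposition~\ref{prop:host}).

Section~\ref{sec:model} presents the model and its network version.
Section~\ref{sec:analysis} contains the stability analysis.
Section~\ref{sec:examples} applies the result to the Haiti parameters of
\cite{LST} and gives the unstable example with one more class. Conclusions are
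drawn in Section~\ref{sec:conc}.


\section{Model formulation}
\label{sec:model}

Let $S$, $I$, $Q$ and $R$ be the numbers of susceptible, infectious, quarantined
and recovered individuals. Under a force of infection $\lambda(t)$, they satisfy
\begin{equation}
\label{host}
\begin{cases}
S'=\Lambda-\lambda(t)S+\omega R-\mu S,\\
I'=\lambda(t)S-a_1I,\\
Q'=\delta I-a_2Q,\\
R'=\varepsilon Q-a_3R,
\end{cases}
\qquad
\begin{aligned}
a_1&=\delta+\alpha_1+\mu,\\
a_2&=\varepsilon+\alpha_2+\mu,\\
a_3&=\omega+\mu.
\end{aligned}
\end{equation}
The rates of recruitment $\Lambda$, natural death $\mu$, quarantine $\delta$,
recovery $\varepsilon$ and loss of immunity $\omega$ are positive. The
disease-related death rates $\alpha_1,\alpha_2$ are nonnegative. The model of
\cite{LST} couples \eqref{host} to the bacterial concentration $B$ through
\begin{equation}
\label{single}
\lambda=\frac{\beta B}{\kappa+B},\qquad B'=\eta I-dB,
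\qquad \beta,\kappa,\eta,d>0.
\end{equation}

More generally, consider $n\ge1$ communities $(S_k,I_k,Q_k,R_k)$, each obeying
\eqref{host} with its own parameters, and $m\ge1$ reservoirs. Write
$u=(I_1,\dots,I_n,B_1,\dots,B_m)$ and replace \eqref{single} by
\begin{equation}
\label{net}
\lambda_k=\sum_{l=1}^{n+m}f_{kl}(u_l)\quad(k\le n),\qquad
u_k'=\sum_{l=1}^{n+m}\eta_{kl}u_l-d_ku_k\quad(k>n),
\end{equation}
where $\eta_{kl}\ge0$ and $d_k>0$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] Each $f_{kl}$ is $C^1$ and nondecreasing on $[0,\infty)$, with
$f_{kl}(0)=0$ and $f_{kl}(x)/x$ nonincreasing.
\item[(A2)] The eigenvalues of $(\eta_{kl})_{k,l>n}-\operatorname{diag}(d_k)$
have negative real parts.
\item[(A3)] The directed graph on $\{1,\dots,n+m\}$ that has an arc $l\to k$ when
$f_{kl}\not\equiv0$ (for $k\le n$) or $\eta_{kl}>0$ (for $k>n$) is strongly
connected.
\end{enumerate}
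This allows person-to-person transmission, hyperinfectious bacteria and transport
between water bodies. The coupling \eqref{single} is a special case with $n=m=1$.


\section{Model analysis}
\label{sec:analysis}

All initial conditions are nonnegative. We write $g(x)=x-1-\ln x$ for $x>0$. This
function is convex and satisfies $0\le g(x)\le (x-1)^2/x$.

\subsection{Positivity and boundedness of solutions}

\begin{lemma}
\label{lem:pos}
Solutions of \eqref{host}, \eqref{net} exist and are nonnegative for all $t\ge0$.
They are bounded, uniformly for initial data in a bounded set. If $u(0)\neq0$,
then all $S_k(t)$ and $u_l(t)$ are positive for $t>0$.
\end{lemma}

\begin{proof}
On the nonnegative orthant, each variable has a nonnegative derivative where it
vanishes, so the orthant is positively invariant. The size of each community
satisfies $(S+I+Q+R)'\le\Lambda-\mu(S+I+Q+R)$, and (A2) then bounds the
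reservoirs. Since $\Lambda_k>0$, we have $S_k(t)>0$ for $t>0$. By (A1), a nonzero
$f_{kl}$ is positive on $(0,\infty)$. Hence positivity of the $u_l$ propagates
along arcs by variation of constants, and (A3) finishes the proof.
\end{proof}

\subsection{Equilibrium points and the basic reproduction number}

Put $\theta=\delta\varepsilon\omega/(a_1a_2a_3)\in(0,1)$. For a constant force of
infection $\lambda^*$, the equilibrium $X^*=(S^*,I^*,Q^*,R^*)$ of \eqref{host} is
\begin{equation}
\label{Xstar}
S^*=\frac{\Lambda}{\mu+(1-\theta)\lambda^*},\qquad
I^*=\frac{\lambda^*S^*}{a_1},\qquad
Q^*=\frac{\delta I^*}{a_2},\qquad
R^*=\frac{\varepsilon Q^*}{a_3}.
\end{equation}
Taking $\lambda^*=0$ in every community and $u=0$ gives the disease-free
equilibrium $E^0$.

By (A2), the reservoirs are at equilibrium exactly when
$u=M(I_1,\dots,I_n)^T$, for a certain nonnegative $(n+m)\times n$ matrix $M$. For
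$j>n$, we have $M_{jl}>0$ if and only if some path leads from $l$ to $j$ through
reservoirs only. By (A3), $M$ has no zero row and the next generation matrix
\[
K_{kl}=\frac{\Lambda_k}{\mu_ka_{1,k}}\sum_{j=1}^{n+m}f_{kj}'(0)M_{jl},
\qquad k,l\le n,
\]
is irreducible. The basic reproduction number $\Rz$ is its spectral radius. For
\eqref{single} this gives $\Rz=\beta\Lambda\eta/(\mu\kappa da_1)$, as in
\cite{LST}.

\begin{proposition}[Endemic equilibrium]
\label{prop:EE}
If $\Rz>1$, then \eqref{host}, \eqref{net} has an equilibrium $E^*$ with positive
components.
\end{proposition}

\begin{proof}
We use the standard monotone iteration. For $\xi\in[0,\infty)^n$, let
$\Psi_k(\xi)$ be the value $I^*$ in \eqref{Xstar} for community $k$ and
$\lambda^*=\sum_jf_{kj}((M\xi)_j)$. The map $\Psi$ is continuous, bounded and
order preserving, with $\Psi(0)=0$ and derivative $K$ at $0$. If $\xi$ is a
sufficiently small positive Perron vector of $K$, then $\Psi(\xi)\ge\xi$. Its
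iterates increase to a positive fixed point, which determines $E^*$.
\end{proof}

\subsection{An auxiliary function}
\label{sec:V}

We now construct the part of the Lyapunov function that involves the susceptible
and infectious classes. The construction depends on a single parameter
$p\in(0,1)$. Put $q=1-p$, $\sigma_1=e^{1/q}$ and
\[
\varphi_+(\zeta)=\max\Big\{-2,\min\Big\{1,\frac{\ln\zeta}{2}\Big\}\Big\},\qquad
\varphi_-(\zeta)=
\begin{cases}
\varphi_+(\zeta),&\zeta\le1,\\
\min\{1,(\ln\zeta)/\sqrt2\},&\zeta\ge1.
\end{cases}
\]
For $\sigma>0$, let $\bar\sigma=\min\{\sigma,\sigma_1\}$, and let
$\varphi_\sigma$ mean $\varphi_-$ if $\sigma<1$ and $\varphi_+$ if $\sigma\ge1$.
For $s,i>0$, define
\begin{equation}
\label{V}
\begin{gathered}
V(s,i)=\max_{\sigma>0}\Phi(\sigma;s,i),\\
\Phi(\sigma;s,i)=q\bigg[s\Big(1-\frac1\sigma\Big)-\ln\sigma
+p\int_{i/\bar\sigma}^{i}\varphi_\sigma(\xi)\frac{d\xi}{\xi}\bigg]+p\,g(i).
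\end{gathered}
\end{equation}
Without the integral term, $V$ would be the usual function $qg(s)+pg(i)$.

Write $\zeta=i/\sigma$ and $\gamma=1-s/\sigma$. The function $\Phi$ is
continuous, and $\sigma\,\partial_\sigma\Phi$ equals
$q(p\varphi_\sigma(\zeta)-\gamma)$ for $1\ne\sigma<\sigma_1$ and $-q\gamma$ for
$\sigma>\sigma_1$. Thus the maximum is attained, and only in $[s/3,s/q]$. The
signs of the one-sided derivatives show that every maximizer satisfies
\begin{equation}
\label{gamma}
\begin{aligned}
&\gamma=p\varphi_\sigma(\zeta)&&\text{if }1\ne\sigma<\sigma_1,\qquad
&&p\varphi_+(\zeta)\le\gamma\le p\varphi_-(\zeta)&&\text{if }\sigma=1,\\
&\gamma=0&&\text{if }\sigma>\sigma_1,
&&0\le\gamma\le p\varphi_+(\zeta)&&\text{if }\sigma=\sigma_1.
\end{aligned}
\end{equation}
Moreover,
\begin{equation}
\label{partials}
\partial_s\Phi=qh,\quad i\,\partial_i\Phi=p(F+i-1),\quad\text{where}\quad
h=1-\frac1\sigma,\quad F=q\big(\varphi_\sigma(i)-\varphi_\sigma(i/\bar\sigma)\big).
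\end{equation}
Hence $V$ is locally Lipschitz. We have $V\ge\Phi(1;s,i)\ge0$. Also $V(1,1)=0$,
because $\varphi_\pm(\xi)$ has the sign of $\ln\xi$. Finally, set
\[
\begin{gathered}
z=qs+pi,\qquad v=\sigma^{-1/2},\qquad H=(1-v)^2,\\
T=(1-\gamma)(1-F)+\gamma\zeta,\qquad D=g(1/\sigma)+F+\ln T .
\end{gathered}
\]
The quantity $D$ will be the dissipation associated with $V$.

\begin{lemma}
\label{lem:alg}
Let $s,i>0$ and let $\sigma$ be a maximizer in \eqref{V}. Then $T>0$, and:
\begin{enumerate}
\item[(i)] for all $\rho>0$ and $w\ge p$, with $y=\rho-1$,
\[
(z+w\rho)(D-yh)+y(z-1)+wy^2\ge0;
\]
\item[(ii)] for all $b\in[0,q/p]$, we have $D+b(s-1)h\ge H+\gamma^2/60$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=z/\sigma-1=p(\zeta-1)-q\gamma$. The expression in (i) equals
\[
zD+y\Delta+w\big[\rho(D-H)+(\rho v-1)^2\big].
\]
We shall see that $D\ge H$ in all cases, so it is enough to take $w=p$. In
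particular, (i) follows from
\begin{equation}
\label{C1}
zD+y\Delta+p(\rho v-1)^2\ge0 .
\end{equation}
It also follows from
\begin{equation}
\label{C2}
D-H\ge\frac1p\big(\sqrt{1+\Delta}-1\big)^2 .
\end{equation}
Indeed, the expression in (i) increases with $D$. If equality holds in \eqref{C2}
and $w=p$, it is the sum of squares
\[
(\sqrt z-1)^2+p\Big(\rho v-1+\frac{\sqrt z\,(\sqrt{1+\Delta}-1)}{p}\Big)^2 .
\]

Put $L=\frac12\ln\sigma$ and $A(x)=2(e^{-x}-1+x)$. Then
\begin{equation}
\label{DH}
D-H=A(L)+F+\ln T,\qquad s-1=\sigma(h-\gamma).
\end{equation}
The function $A$ is convex, with minimum $A(0)=0$. It satisfies $A(x)\ge x^2$ for
$x\le0$ and $A(x)\ge\frac56x^2$ for $0\le x\le\frac12$. The ratio
$g(1-x)/x^2=\int_0^1t(1-tx)^{-1}dt$ increases with $x$, so it is at most $0.5$,
$0.8$ and $0.88$ for $x\le0$, $x\le0.5$ and $x\le0.6$, respectively. In
particular,
\begin{equation}
\label{gA}
g(1-x)\le A(x)\qquad\text{for }x\le\tfrac12 .
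\end{equation}
Note also that $0\le F\le\min\{qL,\frac12\}$ when $\sigma\ge1$. We distinguish
four cases.

\medskip
\noindent\emph{Case 1: $\zeta<1$ and $\sigma<\sigma_1$.}
Here $\gamma=-pf$, with $f=-\varphi_+(\zeta)\in(0,2]$. Also $F\le\frac12$, and $F$
lies between $0$ and $qL$. Thus $A(L)\ge A(F/q)\ge A(F)/q\ge(1+p)A(F)$. Put
\[
a=1-\zeta,\qquad x=1-\sqrt\zeta,\qquad c=\frac{1+f}{1+fa}.
\]
From $f=\min\{2,-\ln(1-x)\}$ and $e^x-1\le-\ln(1-x)\le x/(1-x)$, we get
\[
e^x-1\le f\le3x,\qquad
0\le c-1\le f\zeta\le\min\Big\{x(1-x),\frac1{2e}\Big\}.
\]
In particular, $c\le1.2$ and $cF\le0.6$. We have
\[
T=q(1-F)+p(1+fa)(1-cF)>0.
\]
Concavity of the logarithm, together with \eqref{DH} and \eqref{gA}, yields
\[
D-H\ge p\big[\ln(1+fa)+J\big],\qquad J=2A(F)-(c-1)F-g(1-cF).
\]
If $F\le0$, then $J\ge(2-c^2/2)F^2\ge0$. If $F>0$, then
$J\ge F^2/4-(c-1)F\ge-(c-1)^2$, because $\frac53-0.88\cdot1.2^2>\frac14$. In both
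cases $J\ge-x^2(1-x)$. By convexity, $1+fa\ge1+a(e^x-1)\ge e^{ax}$, and
$ax=x^2(2-x)$. Therefore
\[
D-H\ge px^2 .
\]
Since $\Delta=p(qf-a)$ and $x\le a=2x-x^2$, we have
$-p(2x-x^2)\le\Delta\le2px$. Hence $(1-px)^2\le1+\Delta\le(1+px)^2$, which proves
\eqref{C2}.

We turn to (ii). If $\sigma\ge1$, then $(s-1)h\ge0$ and $px^2\ge\gamma^2/9$. If
$\sigma<1$, then $b(s-1)h=b\sigma h(h-\gamma)\ge-pf^2/4$, while $F\le0$ gives
$D-H\ge p\ln(1+fa)$. By concavity on $[0,2]$,
\[
a\ge1-e^{-2f}\ge\frac{1-e^{-4}}{2}f,\qquad
\ln(1+fa)\ge\frac{\ln3}{2}fa\ge0.269f^2 .
\]
As $0.269-\frac14>\frac1{60}$, (ii) follows.

\medskip
\noindent\emph{Case 2: $\zeta<1$ and $\sigma\ge\sigma_1$.}
By \eqref{gamma}, $\sigma>\sigma_1$ and $\gamma=0$. So $T=1-F>0$ and
$-p\le\Delta\le0$. Using $A(\frac12)\ge g(\frac12)$ and $A'(\frac12)>\frac12$, we
find
\[
D-H\ge A\Big(\frac1{2q}\Big)-g\Big(\frac12\Big)\ge\frac p{4q}
\ge\frac{p}{(1+\sqrt q)^2}=\frac{(1-\sqrt q)^2}{p}.
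\]
This proves \eqref{C2}. It also proves (ii), because $s=\sigma$ gives
$(s-1)h\ge0$.

\medskip
\noindent\emph{Case 3: $\zeta\ge1$ and $\sigma\ge1$.}
Now $0\le\gamma\le p\varphi_-(\zeta)$, and so $0\le\Delta\le p(\zeta-1)$. With
$G=\gamma(\zeta-1)$, we have $T\ge(1-F)(1+G)>0$. Therefore
\begin{equation}
\label{case3}
D\ge g(1/\sigma)-g(1-F)+\ln(1+G)\ge H+\ln(1+G).
\end{equation}
By concavity, $\ln(1+G)\ge\gamma\ln\zeta\ge\sqrt2\,\gamma^2/p$. If $(s-1)h<0$,
then $0<1-s\le\gamma$ and $0<h<\gamma$. Thus $b(s-1)h\ge-\gamma^2/p$ in any case,
and (ii) holds.

Suppose that $\sigma<\sigma_1$, so that $\gamma\ge p\varphi_+(\zeta)$. We claim
that
\begin{equation}
\label{huber}
t(\zeta-1)-t^2\le(\zeta-1)\varphi_+(\zeta)\qquad\text{for }0\le t\le1 .
\end{equation}
For $\zeta\le3$, the left side is at most $(\zeta-1)^2/4$, and
$\frac12\ln\zeta\ge(\zeta-1)/4$ by concavity. For $\zeta\ge3$, the left side is
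at most $\zeta-2$. It then suffices to note that the minimum of
$\frac12\ln\zeta+1/(\zeta-1)$, attained at $\zeta=2+\sqrt3$, exceeds $1.02$. This
proves \eqref{huber}.

Take $t=1-\rho v<1$. Then $t\Delta-pt^2\le\min\{G,\Delta\}$, by \eqref{huber} if
$t\ge0$ and trivially otherwise. Since $v\le1$, we have $y\ge-t$ and
$z\ge1+\Delta$. By \eqref{case3},
\[
zD\ge\frac{(1+\Delta)G}{1+G}\ge\min\{G,\Delta\}\ge-y\Delta-pt^2,
\]
which is \eqref{C1}.

Suppose next that $\sigma\ge\sigma_1$, and put $k=\ln\sigma-1\ge p$. For
\eqref{C1} it suffices that $D\ge\Delta/z=1/\sigma-1/z$. By \eqref{case3}, this
holds if $k+1/z\ge g(1-F)$. If $\zeta\ge e^2$, then $F=0$ and we are done.
Otherwise $z\le\sigma(1+7p)\le e^{1+8k}$, and
\[
k+\frac1z\ge k+e^{-1-8k}\ge\frac{\ln8}{8}>g\Big(\frac12\Big)\ge g(1-F).
\]

\medskip
\noindent\emph{Case 4: $\zeta\ge1$ and $\sigma<1$.}
Write $\varphi=\varphi_-(\zeta)$, so that $\gamma=p\varphi$, and put $f=-F$. Then
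$0\le f\le\sqrt2\,q|L|$, whence $A(L)\ge L^2\ge(\frac12+p)f^2$. Clearly $T>0$, and
\[
\ln T\ge(1-\gamma)\ln(1+f)+\gamma\ln\zeta
\ge(1-\gamma)f-\frac{f^2}{2}+\sqrt2\,p\varphi^2 .
\]
Consequently,
\begin{equation}
\label{case4}
D-H\ge p\big(f^2-\varphi f+\sqrt2\,\varphi^2\big)
\ge\Big(\sqrt2-\frac14\Big)p\varphi^2\ge p(1.06\varphi)^2 .
\end{equation}
Since $s\le\sigma<1$, we have $(s-1)h>0$, and (ii) follows. For (i), let
$\zeta_0=e^{\sqrt2}=4.113\ldots$

Suppose that $\zeta\le\zeta_0$. Then $\zeta=e^{\sqrt2\varphi}$ and
$\Delta=p(\zeta-1-q\varphi)\ge0$. With $x=1.06\varphi$, inequality \eqref{C2}
follows from \eqref{case4} if
\[
\zeta-1-(1-p)\varphi\le2x+px^2 .
\]
This condition is affine in $p$. At $p=0$ it reads
$e^{\sqrt2\varphi}\le1+3.12\varphi$, and at $p=1$ it is equivalent to
$e^{\varphi/\sqrt2}\le1+1.06\varphi$. Both hold at $\varphi=0$ and $\varphi=1$,
and hence on $[0,1]$ by convexity.

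Suppose finally that $\zeta>\zeta_0$. Then $\gamma=p$, $z=q^2\sigma+pi$ and
$\Delta\ge p(\zeta-2)\ge p\zeta/2$. Since $\sigma T\ge q^2\sigma(1+f)+pi$,
concavity gives
\[
z\ln(\sigma T/z)\ge q^2\sigma\ln(1+f)\ge q^2\sigma(f-f^2/2).
\]
Let $\mathcal M$ be the left side of \eqref{C1}. We obtain
\begin{equation}
\label{M}
\begin{split}
\mathcal M&=zg(1/z)+z\ln(\sigma T/z)-zf+\rho\Delta+p(\rho v-1)^2\\
&\ge zg(1/z)+\big[\rho\Delta+p(\rho v-1)^2\big]
-\Big[pif+\frac{q^2\sigma f^2}{2}\Big].
\end{split}
\end{equation}
If $i\ge\zeta_0$, then $f=0$ and $\mathcal M\ge0$. Otherwise write
$i=\zeta_0\sigma_0$, where $\sigma_0=e^{-2x}$ and $x>0$. Then
$\sigma\le\sigma_0$ and $f=q(1-\varphi_-(i))\le\sqrt2\,qx$. We bound the three
terms in the last line of \eqref{M}.

First, $z\le z_0:=\sigma_0(q^2+p\zeta_0)$, and
$1\le q^2+p\zeta_0\le(1+1.06p)^2\le e^{2.12p}$. The function $zg(1/z)$ decreases
on $(0,1]$. So, for $x\ge1.06p$,
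\[
zg(1/z)\ge\frac{z_0}{2}(\ln z_0)^2\ge2\sigma_0(x-1.06p)^2
\ge\sigma_0(1.5x^2-2.12px).
\]
The final bound also holds for $x<1.06p$, where it is negative. Second,
$\Delta/v\ge\frac p2\sqrt{\zeta i}\ge2pe^{-x}$. Minimizing over $\rho v$ gives
\[
\rho\Delta+p(\rho v-1)^2\ge p(2e^{-x}-e^{-2x})\ge p\sigma_0(1+2x+x^2).
\]
Third, $pif+q^2\sigma f^2/2\le\sigma_0(5.82pqx+q^4x^2)$. Since
$0.12+5.82q\le6-5.8p$, these bounds add up to
\[
\mathcal M/\sigma_0\ge(1.5+p-q^4)x^2-p(6-5.8p)x+p .
\]
This quadratic in $x$ is nonnegative, because
\[
4(1.5+p-q^4)-p(6-5.8p)^2=2(1-4p)^2+p^2(13.6-17.64p-4p^2)\ge0 .
\]
Indeed, the last bracket is positive for $p\le0.6$. For $p\ge0.6$ it is at least
$-8.04$, while $2(1-4p)^2\ge2(7p/3)^2>10p^2$. Thus \eqref{C1} holds.
\end{proof}

\subsection{An integral inequality for the human population}

The next result says that, when deviations from equilibrium are measured by $g$,
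the human population does not amplify those of the force of infection.

\begin{proposition}[Integral inequality for \eqref{host}]
\label{prop:host}
Fix $\lambda^*,\bar\lambda>0$, let $X^*$ be given by \eqref{Xstar}, and let
$\mathcal K\subset(0,\infty)^2\times[0,\infty)^2$ be a compact set containing
$X^*$. There exist $c>0$ and a continuous function $\Gamma$ on $\mathcal K$, with
$\Gamma(X^*)=0$, such that the following holds. For every continuous
$\lambda:[0,\infty)\to(0,\bar\lambda]$, every solution $X=(S,I,Q,R)$ of
\eqref{host} with $X(0)\in\mathcal K$, and every $t\ge0$,
\begin{equation}
\label{gain}
\int_0^tg\Big(\frac I{I^*}\Big)
+c\int_0^t\min\Big\{1,\Big(\frac S{S^*}-1\Big)^2\Big\}
\le\int_0^tg\Big(\frac{\lambda}{\lambda^*}\Big)+\Gamma(X(0)).
\end{equation}
\end{proposition}

\begin{proof}
Constants may depend on the parameters, $\lambda^*$, $\bar\lambda$ and
$\mathcal K$. The symbol $\Err$ stands for any function bounded in absolute value
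by $C|X(0)-X^*|e^{-\mu t/2}$. Put $s=S/S^*$, $\ell=\lambda/\lambda^*$ and
$j=\ell s$. The solution is bounded and $S'\ge\Lambda-(\bar\lambda+\mu)S$, so $s$
stays between two positive constants.

\medskip
\noindent\emph{Step 1: reordering the stages.}
Let $\tau_1\le\tau_2\le\tau_3$ be the numbers $1/a_1$, $1/a_2$, $1/a_3$ in
increasing order. Define positive bounded functions $i,x,r$ by
\[
\tau_1i'=j-i,\quad \tau_2x'=i-x,\quad \tau_3r'=x-r,\qquad
i(0)=\frac{I(0)}{I^*},\quad x(0)=r(0)=1 .
\]
The functions $I/I^*$, $Q/Q^*$, $R/R^*$ satisfy the same equations with time
constants $1/a_1$, $1/a_2$, $1/a_3$. Convolution is commutative, so $R/R^*-1$ and
$r-1$ are the same convolution of $j-1$, up to terms that come from the initial
data. Since all $a_k>\mu$, it follows that $R/R^*=r+\Err$.

Put $\tau_0=1/\lambda^*$ and $m_k=\mu\tau_k\in(0,1)$ for $k=1,2,3$. The
definition of $\theta$ gives $\theta\le(1-m_1)(1-m_2)(1-m_3)$. Let
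\[
\vartheta=\frac{\theta}{1-m_3}\in(0,1),\qquad
\rho=1-\vartheta+\vartheta r,\qquad y=\rho-1 .
\]
Then $\rho\ge1-\vartheta$, and the first equation of \eqref{host} becomes
\begin{equation}
\label{seq}
\tau_0s'=1+\psi-j,\qquad \psi=(1-m_3)y-\mu\tau_0(s-1)+\Err .
\end{equation}

\medskip
\noindent\emph{Step 2: the variables $s$ and $i$.}
Take $p=\tau_1/(\tau_0+\tau_1)$ in Section~\ref{sec:V}, and let
$W(t)=(\tau_0+\tau_1)V(s(t),i(t))$. This function is locally Lipschitz. Consider
a time at which it is differentiable, and fix a maximizer $\sigma$ for that time.
Along the solution, $V-\Phi(\sigma;\cdot)$ is nonnegative and vanishes at that
time, so its derivative vanishes too. By \eqref{partials},
\[
W'=h(1+\psi-j)+(F+i-1)\Big(\frac ji-1\Big)
=h(1+\psi)+\ell-\frac{\ell T}{\zeta}-F-i+1 .
\]
Using $\ell T/\zeta\ge1+\ln(\ell T/\zeta)$, we get
$W'\le g(\ell)-g(i)-D+h\psi$. The function $h$ is bounded, since $\sigma\ge s/3$.
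By \eqref{seq},
\[
D-h\psi=(1-m_3)(D-yh)+m_3\Big[D+\frac{\tau_0}{\tau_3}(s-1)h\Big]+\Err .
\]
Lemma~\ref{lem:alg}(ii) applies because $\tau_0/\tau_3\le\tau_0/\tau_1=q/p$.
Moreover, $s=(1-\gamma)/v^2$ is a Lipschitz function of $(v,\gamma)$ near
$(1,0)$. Hence $H+\gamma^2/60$ is at least a positive constant times
$\min\{1,(s-1)^2\}$. For some $c>0$ and almost all $t$, we thus have
\begin{equation}
\label{Wdot}
W'\le g(\ell)-g(i)-c\min\{1,(s-1)^2\}-(1-m_3)(D-yh)+\Err .
\end{equation}

\medskip
\noindent\emph{Step 3: the variables $x$ and $\rho$.}
We bound the integral of $D-yh$ from below. Define
\[
c_2=(1-m_1)\tau_2,\qquad c_3=\frac{(1-m_1)(1-m_2)}{\vartheta}\,\tau_3,\qquad
Y=c_2x+c_3\rho,\qquad N=\tau_0s+\tau_1i+Y,
\]
and put $Y^*=c_2+c_3$ and $N^*=\tau_0+\tau_1+Y^*$. Note that
$\vartheta\le\tau_3/c_3\le1$ and that $N$ stays between two positive constants.
Adding the equations for $s,i,x,\rho$ gives
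\begin{equation}
\label{Ndot}
N'=-\mu(N-N^*)-\nu y+\Err,\qquad
\nu=(1-m_3)\Big(\frac{c_3}{\tau_3}-1\Big).
\end{equation}
Here $0\le\nu\le(1-\vartheta)c_3/\tau_3$. Since $y\ge-1$, integration of
\eqref{Ndot} shows that $\mu(N-N^*)\le\nu+\Err$. Therefore
\begin{equation}
\label{Nlow}
-N'\le\nu\rho+\Err\le\frac{1-\vartheta}{\tau_3}N+\Err .
\end{equation}
Now let $U=c_2\tau_3\,g(\rho)/(\vartheta N)$, so that $U\ge0$ and $U(0)=0$. From
$\tau_3\rho'=1-\vartheta+\vartheta x-\rho$ we get
\[
\frac{\tau_3}{\vartheta}\frac{d}{dt}g(\rho)
=y(x-1)-\Big(x+\frac{1-\vartheta}{\vartheta}\Big)\frac{y^2}{\rho}.
\]
By \eqref{Nlow} and $g(\rho)\le y^2/\rho$, the term containing
$(1-\vartheta)/\vartheta$ absorbs the contribution of $N'$ to $U'$. Thus
\[
NU'\le c_2\Big[y(x-1)-\frac{xy^2}{\rho}\Big]+\Err
=y(Y-Y^*)-\frac{Yy^2}{\rho}+\Err .
\]
Apply Lemma~\ref{lem:alg}(i) with $w=Y/((\tau_0+\tau_1)\rho)$. This is at least
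$p$, because $c_3\ge\tau_3\ge\tau_1$. After multiplication by $\tau_0+\tau_1$, it
gives
\[
N(D-yh)+y(N-N^*)-y(Y-Y^*)+\frac{Yy^2}{\rho}\ge0 .
\]
The last two inequalities imply
\begin{equation}
\label{Udot}
D-yh\ge U'-y\Big(1-\frac{N^*}{N}\Big)+\Err .
\end{equation}
If $\nu=0$, then \eqref{Ndot} gives $N-N^*=\Err$. If $\nu>0$, it gives
\[
\frac{d}{dt}\big[N^*g(N/N^*)\big]\le-\nu y\Big(1-\frac{N^*}N\Big)+\Err .
\]
In both cases $\int_0^ty(1-N^*/N)\le C|X(0)-X^*|$. Integrating \eqref{Wdot} and
\eqref{Udot}, and using $W\ge0$, we conclude that
\begin{equation}
\label{gain0}
\int_0^tg(i)+c\int_0^t\min\{1,(s-1)^2\}\le\int_0^tg(\ell)+W(0)+C|X(0)-X^*| .
\end{equation}

\medskip
\noindent\emph{Step 4: return to $I$.}
Let $\xi'=a_1(i-\xi)$ with $\xi(0)=i(0)$, and put $b=a_1\tau_1\in(0,1]$. Then
$I/I^*=bi+(1-b)\xi$, because both sides solve $Z'=a_1(j-Z)$ with the same initial
value. By convexity, $\frac{d}{dt}g(\xi)\le a_1(g(i)-g(\xi))$, and so
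\[
\int_0^tg(I/I^*)\le b\int_0^tg(i)+(1-b)\int_0^tg(\xi)
\le\int_0^tg(i)+\frac{g(i(0))}{a_1}.
\]
Together with \eqref{gain0}, this proves \eqref{gain} with
$\Gamma(X(0))=W(0)+g(i(0))/a_1+C|X(0)-X^*|$.
\end{proof}

\subsection{Stability analysis}

We can now prove the main result, which is part (a) below. Part (b) is a routine
complement.

\begin{theorem}[Global asymptotic stability of the endemic equilibrium]
\label{thm:main}
Consider the SIQRB model \eqref{host}, \eqref{single} or, more generally, the
network model \eqref{host}, \eqref{net} under {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(a)] If $\Rz>1$, then the endemic equilibrium $E^*$ is unique, is stable,
and attracts every nonnegative solution with $u(0)\ne0$.
\item[(b)] If $\Rz\le1$, then every nonnegative solution converges to $E^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $E^*$ be given by Proposition~\ref{prop:EE}. By Lemma~\ref{lem:pos} and a
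shift of time, we may assume that all $S_k$ and $u_l$ are positive for $t\ge0$.
The matrix with entries
\[
P_{kl}=\frac{f_{kl}(u_l^*)}{\lambda_k^*}\quad(k\le n),\qquad
P_{kl}=\frac{\eta_{kl}u_l^*}{d_ku_k^*}\quad(k>n)
\]
is stochastic and, by (A3), irreducible. Let $\pi$ be a positive row vector with
$\pi P=\pi$. Write $\hat u_l=u_l/u_l^*$, $s_k=S_k/S_k^*$ and
$G_l(t)=\int_0^tg(\hat u_l)$.

Let $k\le n$. If $f_{kl}\not\equiv0$, then (A1) places
$f_{kl}(u_l)/f_{kl}(u_l^*)$ between $1$ and $\hat u_l$. By convexity,
$g(\lambda_k/\lambda_k^*)\le\sum_lP_{kl}\,g(\hat u_l)$. So
Proposition~\ref{prop:host} gives, with a common $c>0$,
\[
G_k(t)+c\int_0^t\min\{1,(s_k-1)^2\}\le\sum_lP_{kl}G_l(t)+\Gamma_k(X_k(0)).
\]
For $k>n$, we have $\hat u_k'=d_k(\sum_lP_{kl}\hat u_l-\hat u_k)$. Convexity gives
$\frac{d}{dt}g(\hat u_k)\le d_k(\sum_lP_{kl}\,g(\hat u_l)-g(\hat u_k))$, and hence
\[
G_k(t)\le\sum_lP_{kl}G_l(t)+\frac{g(\hat u_k(0))}{d_k}.
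\]
Multiply these inequalities by $\pi_k$ and add them. All the $G_l(t)$ cancel.
Letting $t\to\infty$, we obtain
\begin{equation}
\label{final}
c\sum_{k\le n}\pi_k\int_0^\infty\min\{1,(s_k-1)^2\}
\le\sum_{k\le n}\pi_k\Gamma_k(X_k(0))
+\sum_{k>n}\frac{\pi_k}{d_k}\,g(\hat u_k(0)).
\end{equation}
The derivatives $s_k'$ are bounded, so $s_k(t)\to1$.

For initial data in a small compact neighborhood of $E^*$, Lemma~\ref{lem:pos}
allows us to choose $c$, $\Gamma_k$ and the bound on $s_k'$ uniformly. The right
side of \eqref{final} tends to zero as the initial point tends to $E^*$. Hence so
does $\sup_{t\ge0}|s_k(t)-1|$.

It remains to control the other variables. In each community, $Z=S+I$, $Q$ and $R$
satisfy
\[
Z'=\Lambda+(a_1-\mu)S-a_1Z+\omega R,\qquad
Q'=\delta(Z-S)-a_2Q,\qquad R'=\varepsilon Q-a_3R .
\]
This is a linear system with input $S$. Its matrix has nonnegative off-diagonal
entries and column sums at most $-\mu$, so it is exponentially stable. By (A2),
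the reservoirs form an exponentially stable linear system with inputs $I_k$. Both
convergence and stability therefore pass from the $S_k$ to all variables.
Uniqueness of $E^*$ follows from its global attractivity.

(b) Let $\bar I_k=\limsup_{t\to\infty}I_k(t)$. By (A1) and (A2),
$\limsup\lambda_k\le\bar\lambda_k:=\sum_jf_{kj}'(0)(M\bar I)_j$. Since
$\limsup(S_k+I_k)\le\Lambda_k/\mu_k$, comparison in the equation for $I_k$ gives
\[
\bar I_k\le\frac{\Lambda_k}{\mu_k}\,\frac{\bar\lambda_k}{a_{1,k}+\bar\lambda_k}
\le(K\bar I)_k .
\]
The second inequality is strict if $\bar I_k>0$. Multiplying by a positive left
Perron vector of $K$, we see that $\bar I\neq0$ would force $\Rz>1$. Thus all
$I_k\to0$, and the solution converges to $E^0$.
\end{proof}


\section{Examples}
\label{sec:examples}

\subsection{The Artibonite parameters}

For the outbreak in the Department of Artibonite, Haiti, Section~5.2 of
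\cite{LST} reports $\Rz=8.2550$ and
\[
E^*\approx(2684.39,\ 27.25,\ 6.81,\ 1217.71,\ 825.88),
\]
and illustrates convergence to $E^*$ with one simulated trajectory.
Theorem~\ref{thm:main} proves this convergence for all nonnegative initial data
with $I(0)+B(0)>0$. It also applies when the quarantine control of
\cite[Section~4]{LST} is held at a positive constant, since this only changes
$\delta$. Such a policy leads either to extinction or to an endemic steady state,
and never to sustained oscillations.

\subsection{A model with two recovered classes}

Theorem~\ref{thm:main} does not extend to a cycle with one more stage. The
mechanism is that of \cite{HSD}; we check that it operates in the cholera model.

\begin{proposition}
In \eqref{host}, \eqref{single}, replace the equation for $R$ by
$R_1'=\varepsilon Q-a_3R_1$ and $R_2'=\omega R_1-a_3R_2$, and replace $\omega R$
by $\omega R_2$ in the equation for $S$. For some parameter values, the resulting
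model has an unstable endemic equilibrium.
\end{proposition}

\begin{proof}
For large $k$, take $\Lambda=\eta=\varepsilon=\omega=1$, $\alpha_1=\alpha_2=0$,
$\delta=k$, $\mu=1/k$ and $d=k^2$. The constant force of infection
$\lambda^*=3/k$ determines a positive equilibrium of the human classes, and we set
$B^*=I^*/d$. This is an equilibrium of the full model if $\kappa=(k^2-1)B^*$ and
$\beta=3k$. By linearization, $\chi$ with $\operatorname{Re}\chi>0$ is an
eigenvalue if
\[
\chi+\frac{a_1(\chi+1)}{\chi+d}
+\frac{\lambda^*}{\chi+\mu}\Big(\chi+a_1-\frac{\delta}{(\chi+1+\mu)^3}\Big)=0 .
\]
As $k\to\infty$, the left side converges, locally uniformly in the open right
half-plane, to
\[
\chi+\frac3\chi\Big(1-\frac1{(\chi+1)^3}\Big)
=\frac{\chi^4+3\chi^3+6\chi^2+10\chi+9}{(\chi+1)^3}.
\]
The first column of the Routh array of the numerator is
$1,3,\frac83,-\frac18,9$, so it has two roots with positive real part. By
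Hurwitz's theorem on zeros of limits of analytic functions, the equilibrium is
unstable for large $k$.
\end{proof}


\section{Conclusion}
\label{sec:conc}

In the SIQRB model of \cite{LST}, the basic reproduction number decides the
long-term outcome. Cholera dies out if $\Rz\le1$, and every outbreak settles at
the endemic equilibrium if $\Rz>1$. This replaces a local statement near the
threshold by a global one on the whole endemic range. The same alternative holds
for the networks \eqref{host}, \eqref{net} under (A1)--(A3). Within this class,
adding environmental compartments cannot create sustained oscillations, whereas
one more stage in the human cycle can destabilize the equilibrium. Human
migration and the incubation delay of \cite{LMST} are not covered by our results.


\end{document}
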